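# A telescoping proof of the SM-POMDP error bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Brunskill, Kaelbling, Lozano-Pérez and Roy bounded the error of their continuous-state planner SM-POMDP by $(\epsilon_{PB}+\epsilon_{\rm proj})/(1-\gamma)$, where the two terms bound the errors of one point-based backup and one projection. We prove this theorem directly from the definition of optimal value, in the original setting: finitely many actions and observations, normalized models, a discount $\gamma<1$, and a common initial value function for exact and approximate planning. The proof is a single telescoping sum. It uses neither the Bellman optimality equation nor the contraction property, on which the usual proof rests. The telescoping identity is known, and the gain is modest: once those two facts are granted, the usual proof is at least as short.

**Keywords** Partially observable Markov decision process · Approximate value iteration · Error bounds

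**Mathematics Subject Classifications** 90C40 · 90C39 · 68T37

## 1 Introduction

A planner for a continuous-state partially observable Markov decision process (POMDP) can rarely afford exact value function backups. The SM-POMDP algorithm of Brunskill et al. [3] economizes twice. It backs up at finitely many beliefs, and it compresses each resulting Gaussian mixture. Since every round starts from the output of the previous one, the errors accumulate. The main theorem of [3], Theorem 1 there, says that they grow by a factor of at most $1/(1-\gamma)$.

The existing proofs compare two runs of value iteration, one exact and one approximate. Brunskill et al., like Pineau et al. [8] for discrete states, derive a recurrence for the distance between the runs from the contraction property of the backup. Porta et al. [9] established that property for continuous states. The same recurrence appears in Bertsekas [1, Section 2.3.1] and underlies Scherrer's estimate [10, Eq. (5)], and it is the simplest earlier proof we know. Bertsekas and Tsitsiklis [2] give a variant based on monotonicity and constant shifts. Each version needs the Bellman optimality equation, a stability property of the backup, and an induction on the error.

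A different line of work sums Bellman residuals along a trajectory. This idea appears in the martingale optimality conditions of Davis and Varaiya [4] and in the performance difference lemma of Kakade and Langford [7]. Xie and Jiang [11, Section 4] and Jin et al. [6, Section 3] use it with arbitrary value estimates to bound the loss of a policy; see also Foster and Rakhlin [5]. These are the closest precedents for our argument. Identity (5) below is their decomposition, written for beliefs.

In this paper we use that identity to prove the theorem of [3] in one step, under the same assumptions (Sections 2 and 3). We run a policy and track the reward collected so far plus the planner's forecast of the remainder. Writing $\epsilon=\epsilon_{PB}+\epsilon_{\rm proj}$, at time $t$ no action raises the mean of this quantity by more than $\gamma^t\epsilon$, and a greedy action lowers it by at most $\gamma^t\epsilon$. Summing over $t$ gives the theorem. The exact run of value iteration never appears.

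Section 2 defines the optimal value and Section 3 describes the planner. Section 4 contains the proof, its consequences and a comparison with the usual argument. Section 5 concludes.

## 2 POMDPs

Consider a POMDP with continuous state space $S$, finite sets of actions and observations, bounded measurable rewards $r_a(s)$, transition densities $p(s'|s,a)$, observation probabilities $p(z|s')$, and discount $0\le\gamma<1$. As in [3, footnote 6], the models are taken to be exactly normalized; Section 4.2 relaxes this.

A belief $b$ is a probability density on $S$, and $\langle f,b\rangle=\int f(s)b(s)\,ds$. After action $a$, the probability $p(z|a,b)$ of observing $z$ and the updated belief $b^{a,z}$ are determined by Bayes' rule:

$$p(z|a,b)\,b^{a,z}(s')=p(z|s')\int p(s'|s,a)\,b(s)\,ds .$$

Observations of probability zero are omitted from all sums. Value functions are real functions on the belief space, and $\|\cdot\|_\infty$ is the supremum over that space.

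An $n$-step policy tree $\pi$ chooses each action $a_t$, $0\le t<n$, as a function of the observations $z_{1:t}$. Start it from $b_0=b$. Given $z_{1:t}$, the hidden state has law $b_t$, so the mean reward is $\langle r_{a_t},b_t\rangle$ and $z_{t+1}$ has law $p(\cdot|a_t,b_t)$. The next belief is $b_{t+1}=b_t^{a_t,z_{t+1}}$. For a fixed terminal value function $V_0$, the value of $\pi$ and the optimal $n$-step value are

$$J_n^\pi(b)=E\left[\sum_{t=0}^{n-1}\gamma^t\langle r_{a_t},b_t\rangle+\gamma^nV_0(b_n)\right],\qquad V_n^*(b)=\max_\pi J_n^\pi(b). \tag{1}$$

There are finitely many trees and observation sequences, so the maximum exists and every expectation below is a finite sum.

The exact backup $H$ is defined by

$$Q_V(b,a)=\langle r_a,b\rangle+\gamma\sum_z p(z|a,b)\,V(b^{a,z}),\qquad HV(b)=\max_a Q_V(b,a). \tag{2}$$

When $V=\max_j\langle\alpha_j,\cdot\rangle$, substituting Bayes' rule in (2) gives the $\alpha$-function backup of [3, Section 4.1].

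## 3 SM-POMDP

Let $H^{PB}$ be the point-based backup, and let $A$ be the projection onto mixtures with a bounded number of Gaussian components. The iteration analyzed in [3, Section 5] is

$$V_0^{SM}=V_0,\qquad V_k^{SM}=AH^{PB}V_{k-1}^{SM}. \tag{3}$$

The common starting point $V_0^{SM}=V_0^*$ is implicit in [3]. Some such condition is needed already at $n=0$.

The proof uses nothing about $H^{PB}$ and $A$ except their one-step errors. It therefore covers each projection operator proposed in [3], and it does not depend on the switching form of the dynamics. Like the original theorem, it concerns (3) with exact belief updates. It does not address the asynchronous schedule or the belief compression used in the implementation. The separate estimates of $\epsilon_{PB}$ and $\epsilon_{\rm proj}$ in [3] are neither used nor reproved.

## 4 Analysis

We now bound the gap between (1) and (3). The one-step errors need to be controlled only on the functions that the planner actually produces.

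**Theorem 1** (Brunskill et al. [3]) *In the setting of Sections 2 and 3, suppose that*

$$\|HV-H^{PB}V\|_\infty\le\epsilon_{PB},\qquad \|H^{PB}V-AH^{PB}V\|_\infty\le\epsilon_{\rm proj}$$

*for $V=V_0^{SM},\dots,V_{n-1}^{SM}$. Then*

$$\|V_n^*-V_n^{SM}\|_\infty\le\frac{(1-\gamma^n)(\epsilon_{PB}+\epsilon_{\rm proj})}{1-\gamma}\le\frac{\epsilon_{PB}+\epsilon_{\rm proj}}{1-\gamma}.$$

*Proof* Write $W_k=V_k^{SM}$ and $\epsilon=\epsilon_{PB}+\epsilon_{\rm proj}$. Adding the two hypotheses gives, for every belief $b$ and $1\le k\le n$,

$$\Big|\max_a Q_{W_{k-1}}(b,a)-W_k(b)\Big|\le\epsilon. \tag{4}$$

Run any policy tree $\pi$ from $b$, and let $X_t$ be the reward so far plus the forecast:

$$X_t=\sum_{i<t}\gamma^i\langle r_{a_i},b_i\rangle+\gamma^tW_{n-t}(b_t).$$

Then $X_0=W_n(b)$ and $E[X_n]=J_n^\pi(b)$. We sum the increments $X_{t+1}-X_t$, averaging each over $z_{t+1}$ by (2), and obtain

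$$J_n^\pi(b)-W_n(b)=\sum_{t=0}^{n-1}\gamma^t\,E\big[Q_{W_{n-t-1}}(b_t,a_t)-W_{n-t}(b_t)\big]. \tag{5}$$

By (4), each bracket is at most $\epsilon$, whatever the policy. It is at least $-\epsilon$ for the greedy policy $\hat\pi$, which chooses $a_t$ to maximize $Q_{W_{n-t-1}}(b_t,\cdot)$. Maximizing (5) over $\pi$ therefore gives

$$|V_n^*(b)-W_n(b)|\le\epsilon\sum_{t=0}^{n-1}\gamma^t. \qquad\square$$

The proof is complete at this point. The next two subsections record what else follows from it.

### 4.1 Exact backups and greedy policies

Some authors define the optimal $n$-step value as $H^nV_0$ rather than by (1). The theorem covers that reading too, because it shows that the two definitions agree.

**Corollary 1** *In the setting of Section 2, $V_n^*=H^nV_0$.*

*Proof* Apply Theorem 1 with $H^{PB}=H$ and $A$ the identity, so that both errors are zero. □

The proof also exhibits a good policy. A point-based backup keeps a subset of the $\alpha$-functions of the exact backup, so $H^{PB}V\le HV$, and this one-sidedness can be exploited.

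**Corollary 2** *Assume the hypotheses of Theorem 1, and that $H^{PB}V\le HV$ for the same functions $V$. Then the time-dependent greedy policy $\hat\pi$ satisfies, at every belief $b$,*

$$V_n^*(b)-J_n^{\hat\pi}(b)\le\frac{\epsilon_{PB}+2\epsilon_{\rm proj}}{1-\gamma}.$$

*Proof* We now have $W_k\le H^{PB}W_{k-1}+\epsilon_{\rm proj}\le HW_{k-1}+\epsilon_{\rm proj}$. Under $\hat\pi$, each bracket in (5) is thus at least $-\epsilon_{\rm proj}$, so $J_n^{\hat\pi}(b)\ge W_n(b)-\epsilon_{\rm proj}/(1-\gamma)$. Combine this with Theorem 1. □

Guarantees of this kind for time-dependent policies are known for MDPs [6, 10].

### 4.2 Approximately normalized models

The Gaussian-mixture models of [3] are normalized only approximately. Suppose that they are nonnegative and that $\sum_zp(z|a,b)\le\rho$ for all $a$ and $b$, where $\rho>0$ and $\gamma\rho<1$. Define $H$ by (2) as before.

Replace $p(z|a,b)$ by $p(z|a,b)/\rho$ and $\gamma$ by $\gamma\rho$. Assign the leftover probability to a new observation leading to an absorbing point, at which all rewards and value functions are zero. This leaves (2) unchanged, and (4) holds trivially at the new point. The proofs of Theorem 1 and Corollary 1 use only (1), (2), (4) and the fact that the observation probabilities sum to one. Under the same one-step error bounds, they therefore give

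$$\|H^nV_0-V_n^{SM}\|_\infty\le\frac{\epsilon_{PB}+\epsilon_{\rm proj}}{1-\gamma\rho}.$$

### 4.3 Analysis summary

Table 1 lists what each proof needs when it starts from definitions (1)–(3). All three also use the one-step bound (4) and a geometric sum.

**Table 1** Ingredients of the proofs of Theorem 1

| Ingredient | Contraction [1, 3, 8] | Monotonicity [2] | Section 4 |
|---|---|---|---|
| Bellman equation $V_k^*=HV_{k-1}^*$ | Needed | Needed | A consequence |
| Stability property of $H$ | Contraction | Monotonicity and constant shifts | None |
| Recurrence comparing two runs | Needed | Needed | None |
| Telescoping sum (5) | No | No | Needed |

With $\epsilon=0$, our argument is a standard proof of the Bellman equation, the first row of the table. Allowing $\epsilon>0$ adds only (4) and a geometric sum. The whole theorem thus costs about as much as the first ingredient of the earlier proofs, and their other two ingredients drop out. This is the sense in which the proof is simpler.

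The comparison depends on counting the prerequisites. A reader who takes the Bellman equation and the contraction property as given needs only the recurrence $e_k\le\gamma e_{k-1}+\epsilon$ for $e_k=\|V_k^*-V_k^{SM}\|_\infty$. We have not found a proof that is shorter on those terms.

## 5 Conclusion

The SM-POMDP error bound follows at full strength from one telescoping sum, with no appeal to earlier results on value iteration. The same sum yields the Bellman equation and a guarantee for the time-dependent greedy policy. The technique is not new. The contribution is a self-contained proof of this theorem with fewer prerequisites.
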